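\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill $\Box$\medskip}
\newcommand\N{\mathbb{N}}

\begin{document}

\title{One Asymmetric Game Suffices for Pavlovian Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a population protocol, anonymous finite-state agents meet two at a
time and must come to agree on a predicate of their inputs. The
predicates computable in this way are the semi-linear ones. A protocol
is Pavlovian if its rules arise from win-stay, lose-shift play in a
two-player game, possibly asymmetric. Bournez, Chalopin, Cohen, Koegler
and Rabie proved that every semi-linear predicate is computed by
several such games played in parallel. Their proof designs and analyzes
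four families of protocols.

We give a short proof of their theorem: any population protocol is
simulated by a Pavlovian one, using two rule schemes and one
invariant. The simulation needs only one asymmetric game, so it also
disproves their conjecture that one game is not enough.
\end{abstract}

\section{Introduction}

\emph{Population protocols}, due to Angluin et al.~\cite{AADFP},
describe a crowd of identical finite automata that update their states
in pairwise meetings, scheduled by a fair adversary. A predicate of the
inputs is computed when the outputs of all agents eventually settle on
its value. A predicate can be computed if and only if it is
semi-linear~\cite{AADFP,AAER}.

Bournez, Chalopin, Cohen, Koegler and Rabie~\cite{BCCKR} asked how much
of this power survives when each meeting is a round of a two-player
game, possibly asymmetric. States are then strategies. An agent whose
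score is high enough keeps its strategy, and any other agent adopts a
best response to the strategy it has just faced. Such protocols are
called \emph{Pavlovian}. The main theorem of~\cite{BCCKR} is that
\emph{multi-protocols}, in which several games are played side by side,
compute exactly the semi-linear predicates. The same paper conjectures
that single games do not compute all of them.

The difficulty is that an agent that changes its state forgets it: the
new state depends on the opponent alone. But if both agents change at
once, each can take over the other's data. Up to this exchange, every
state then has two exits, one taken when it initiates and one when it
responds. We use one exit to move a counter through the list of rules
of an arbitrary protocol, and the other to apply the rule that the
counter points to. This proves the theorem of~\cite{BCCKR}, and proves
it with a single game.

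Sections~\ref{sec:pp} and~\ref{sec:games} fix notation for protocols
and games. Section~\ref{sec:pavlov} defines Pavlovian protocols and
shows that exchanges of the above kind are Pavlovian. The theorem is
stated in Section~\ref{sec:main}, and the simulation is given in
Section~\ref{sec:sim}.

\medskip
\noindent\textbf{Related Works.}
The only earlier proof we know is that of~\cite{BCCKR}. It builds two
families of Pavlovian protocols for threshold predicates and two for
modulo predicates. For each family it lists the stable configurations
and shows by cases that one of them can always be reached. Boolean
combinations are then obtained from products of games. Here one
construction replaces all of these, and it never examines the predicate.

The only outside result we use is the classical characterization of
unrestricted protocols (Theorem~\ref{th:classical}), which is also
quoted in~\cite{BCCKR} and does not involve games. It serves only to
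bring the word ``semi-linear'' into the statement; the equivalence
between protocols and games is proved from the definitions. For
completeness, Appendix~\ref{app} proves its constructive half.

Several ingredients have precedents. Letting two agents exchange their
data is an idea of~\cite{BCCKR}, where rules such as
$p\,q\to(q+1)(p-1)$ move units of weight, and our
Proposition~\ref{prop:exchange} is essentially a special case of
Proposition~1 there. A round counter is used in~\cite{EJRW} to make
delayed-transmission protocols deterministic. Simulations through
auxiliary states that can always be abandoned appear in~\cite{BEJ},
where $k$-way rules are reduced to two-way rules. Our contribution is
the pair of opposite counters, which fits a general simulation into two
exits per state. Symmetric games, with a slightly different shift rule,
are studied in~\cite{BCCK}; our construction does not apply to them.

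\section{Population Protocols}\label{sec:pp}

We write $[a,b]$ for an interval of integers, and $[\mathcal C]\in\{0,1\}$
for the truth value of a condition $\mathcal C$.

A \emph{protocol} $P=(Q,\Sigma,\iota,\omega,\delta)$ consists of finite
nonempty sets $Q$ of states and $\Sigma$ of input symbols, maps
$\iota:\Sigma\to Q$ and $\omega:Q\to\{0,1\}$, and a set
$\delta\subseteq Q^4$ of \emph{rules}, written $ab\to cd$. In this rule
the \emph{initiator} goes from $a$ to $c$ and the \emph{responder} from
$b$ to $d$. A pair $ab$ for which no rule is specified receives the
\emph{idle} rule $ab\to ab$, which we count as a member of $\delta$.

A \emph{configuration} is a finite multiset of at least two states. A
\emph{step} $C\to C'$ replaces two members $a,b$ of $C$ by $c,d$, for
some rule $ab\to cd$. Thus every configuration has a successor. We say
that $C'$ is \emph{reachable} from $C$ if zero or more steps lead from
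$C$ to $C'$. A configuration has \emph{output} $o$ if $\omega$ maps all
its members to $o$.

An \emph{input} is a multiset $x\in\N^\Sigma$ of at least two symbols,
and its image under $\iota$ is the \emph{initial configuration}. An
\emph{execution} on $x$ is an infinite sequence of steps starting
there. It is \emph{fair} if the set of configurations that it visits
infinitely often is closed under steps. The protocol \emph{computes} a
predicate $\psi$ if, in every fair execution on any input $x$, all
configurations from some point on have output $\psi(x)$.

\begin{theorem}[\cite{AADFP,AAER}]\label{th:classical}
The predicates computed by population protocols are exactly the
semi-linear ones, that is, those definable in Presburger arithmetic.
\end{theorem}

We handle fairness in the usual way (see e.g.~\cite{EGLM}). A
\emph{final component} for $x$ is a nonempty set of configurations,
closed under steps, whose members are reachable from the initial
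configuration of $x$ and from one another.

\begin{proposition}\label{prop:final}
A protocol computes $\psi$ if and only if, for every input $x$, every
member of every final component for $x$ has output $\psi(x)$.
\end{proposition}

\begin{proof}
There are finitely many configurations of each size. So those that a
fair execution visits infinitely often form a final component, and the
execution eventually stays in it. Conversely, every final component $K$
arises in this way: walk from the initial configuration to $K$, then
repeat forever a closed walk through all of $K$.
\end{proof}

\section{Game Theory}\label{sec:games}

A two-player \emph{game} on a finite set $S$ of strategies is a pair of
real $S\times S$ matrices $A,B$. When the initiator plays $s$ and the
responder plays $t$, they score $A_{s,t}$ and $B_{t,s}$ respectively.
As in Definition~1 of~\cite{BCCKR}, a player's own strategy is the
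first index. The game may be \emph{asymmetric}: no relation between $A$
and $B$ is required.

The initiator's \emph{best responses} to $t$ are the strategies $s$
that maximize $A_{s,t}$. The responder's best responses to $s$ are the
strategies $t$ that maximize $B_{t,s}$.

\section{From Games To Population Protocols}\label{sec:pavlov}

\begin{definition}[Pavlovian Protocol \cite{BCCKR}]
A protocol with state set $S$ is \emph{Pavlovian} if, for some game
$(A,B)$ on $S$ and some threshold $\Delta$, its rules are exactly the
$st\to s't'$ such that
\begin{itemize}
\item $s'=s$ if $A_{s,t}\ge\Delta$, and otherwise $s'$ is a best
  response of the initiator to $t$;
\item $t'=t$ if $B_{t,s}\ge\Delta$, and otherwise $t'$ is a best
  response of the responder to $s$.
\end{itemize}
It is \emph{deterministic Pavlovian} if moreover best responses are
unique.
\end{definition}

We need only one kind of Pavlovian protocol.

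\begin{proposition}\label{prop:exchange}
Let $S$ be finite, $f,g:S\to S$ and $E\subseteq S^2$. A protocol with
the rules
\[ s\,t\ \to\ f(t)\,g(s)\qquad\text{for }(s,t)\in E, \]
and idle rules for all other pairs, is deterministic Pavlovian.
\end{proposition}

\begin{proof}
Take $\Delta=0$ and
\[
A_{s,t}=2\,[s=f(t)]-[(s,t)\in E],\qquad
B_{t,s}=2\,[t=g(s)]-[(s,t)\in E].
\]
Against $t$, only $f(t)$ gives the initiator a positive score, so it is
the unique best response. Likewise $g(s)$ is the responder's unique
best response to $s$. If $(s,t)\notin E$, both scores are nonnegative
and nobody moves. If $(s,t)\in E$, the initiator either is in $f(t)$,
scores $1$ and stays there, or scores $-1$ and moves to $f(t)$. In the
same way the responder ends in $g(s)$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{definition}[Multi-protocol \cite{BCCKR}]
A \emph{Pavlovian multi-protocol} is a protocol whose state set is a
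product $S_1\times\dots\times S_k$, and in which a meeting updates each
coordinate $j$ of the two agents by the rules of a Pavlovian protocol
on $S_j$.
\end{definition}

The equivalence of the first three conditions below is the main theorem
of~\cite{BCCKR}. The fourth was conjectured there to be strictly
stronger.

\begin{theorem}\label{th:main}
The following properties of a predicate $\psi$ are equivalent:
\begin{enumerate}
\item some population protocol computes $\psi$;
\item some Pavlovian multi-protocol computes $\psi$;
\item $\psi$ is semi-linear;
\item some deterministic Pavlovian protocol, given by a single
  (possibly asymmetric) game, computes $\psi$.
\end{enumerate}
\end{theorem}

A Pavlovian protocol is a multi-protocol with $k=1$, and a
multi-protocol is a protocol, so $4\Rightarrow2\Rightarrow1$.
Theorem~\ref{th:classical} says that $1\Leftrightarrow3$. The next
section proves $1\Rightarrow4$.

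\section{Simulating an Arbitrary Protocol}\label{sec:sim}

\begin{proposition}\label{prop:sim}
If a protocol $P=(Q,\Sigma,\iota,\omega,\delta)$ computes $\psi$, then
so does a deterministic Pavlovian protocol $P'$ with
$|Q|\,(2|\delta|+1)$ states.
\end{proposition}

\begin{proof}
Number the rules of $P$ as $a_ib_i\to c_id_i$ for $i\in[1,m]$. For
$i\in[0,m]$, put $i^+=(i+1)\bmod(m+1)$.

A state of $P'$ is a pair $(q,j)\in Q\times[-m,m]$, made of a state of
$P$ and a \emph{counter}. Its output is $\omega(q)$. An agent with
input $\sigma$ starts in $(\iota(\sigma),0)$. Apart from idle rules,
$P'$ has the rules
\[
\begin{array}{lrcll}
\text{(scan)}\quad & (p,i)\ (q,-i) & \to & (q,-i^+)\ (p,i^+)
   & \quad p,q\in Q,\ i\in[0,m],\\[1ex]
\text{(fire)}\quad & (a_i,-i)\ (b_i,i) & \to & (c_i,0)\ (d_i,0)
   & \quad i\in[1,m].
\end{array}
\]

\noindent\textbf{The protocol is Pavlovian.}
Define $f$ and $g$ on $Q\times[-m,m]$ by
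\[
\begin{array}{lll}
f(q,-i)=(q,-i^+),\quad & g(q,i)=(q,i^+)\quad & \text{for } i\in[0,m],\\[.5ex]
f(q,i)=(c_i,0),        & g(q,-i)=(d_i,0)\quad & \text{for } i\in[1,m].
\end{array}
\]
Scan rules have the form $st\to f(t)g(s)$ by the first line, and fire
rules by the second. So Proposition~\ref{prop:exchange} applies, with
$E$ the set of their left-hand sides.

\medskip
\noindent\textbf{The protocol simulates $P$.}
Let $C$ be a configuration of $P'$ reachable from an initial one, and
let $\pi(C)$ be the configuration of $P$ obtained by erasing the
counters. We claim:
\begin{itemize}
\item[(a)] if $C\to C'$, then $\pi(C')=\pi(C)$ or $\pi(C)\to\pi(C')$;
\item[(b)] if $\pi(C)\to D$, then some $C'$ with $\pi(C')=D$ is
  reachable from $C$.
\end{itemize}
Claim (a) holds because scan and idle steps preserve the multiset
$\pi(C)$, while a fire step applies a rule of $P$ to it.

For (b), observe that counters start at $0$ and that each scan or fire
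step replaces two opposite counters by two opposite counters. Hence
\begin{center}
\emph{for each $i\in[1,m]$, as many agents have counter $i$ as have
counter $-i$.}
\end{center}
So if some counter in $C$ is nonzero, two agents have counters $i$ and
$-i$ with $i\ge1$. Let them scan $m+1-i$ times, the current holder of
the positive counter initiating each time. This brings both counters to
$0$. By repeating this we set all counters to $0$ without changing
$\pi(C)$. Now let rule $i$ be the one used in the step $\pi(C)\to D$.
Two agents are in states $(a_i,0)$ and $(b_i,0)$, and $i$ scans between
them followed by one fire give
\[
\{(a_i,0),(b_i,0)\}\to\cdots\to\{(a_i,-i),(b_i,i)\}
\to\{(c_i,0),(d_i,0)\}.
\]
The resulting configuration projects to $D$.

\medskip
\noindent\textbf{The protocol computes $\psi$.}
Let $K$ be a final component of $P'$ for an input $x$. The map $\pi$
sends the initial configuration of $P'$ to that of $P$. By (a), the
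members of $\pi(K)$ are therefore reachable from the latter, and from
one another. By (b), $\pi(K)$ is closed under steps, because $K$ is.
Thus $\pi(K)$ is a final component of $P$ for $x$, and its members have
output $\psi(x)$ by Proposition~\ref{prop:final}. Outputs ignore the
counters, so the members of $K$ have output $\psi(x)$ too. By
Proposition~\ref{prop:final} again, $P'$ computes $\psi$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Conclusion}

Win-stay, lose-shift play in one asymmetric game, with scores in
$\{-1,0,1,2\}$ and unique best responses, has the full computing power
of population protocols. In particular, the predicates computed by
Pavlovian protocols are closed under conjunction and disjunction, and
any multi-protocol that computes a predicate can be replaced by a
single game. Both points were left open in~\cite{BCCKR}.

For an individual threshold or modulo predicate, the protocols
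of~\cite{BCCKR} have fewer states than ours, and they are designed to
reach a configuration in which no state changes. In our protocol the
outputs stabilize, as the model requires, but the counters keep moving.

\appendix

\section{Proof of the Constructive Half of
Theorem~\ref{th:classical}}\label{app}

A reader who accepts Theorem~\ref{th:classical} can skip this appendix.
It recalls, in essence, the construction of~\cite{AADFP} showing that
every semi-linear predicate is computed by an unrestricted protocol.
With it, Theorem~\ref{th:main} rests on the same two outside facts as
the proof in~\cite{BCCKR}. The first is that computable predicates are
semi-linear~\cite{AAER}. The second is quantifier
elimination~\cite{Pres}: a semi-linear predicate is a Boolean
combination of predicates $\varphi(T)$, where
$T=\sum_\sigma\alpha_\sigma x_\sigma$ has integer coefficients and
$\varphi(z)$ is either $[z\ge k]$ or, with $k\ge2$,
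$[z\equiv b \pmod k]$.

\medskip
\noindent\textbf{Threshold and modulo predicates.}
We define a set $V$ of values, and a pair $u',v'\in V$ for each pair
$u,v\in V$.
\begin{itemize}
\item For a threshold, choose an integer $M$ larger than $|k|$ and all
  $|\alpha_\sigma|$. Let $V=[-M,M]$, let $u'$ be the point of $V$
  nearest to $u+v$, and let $v'=u+v-u'$.
\item For a congruence, let $V=[0,k-1]$ and reduce the $\alpha_\sigma$
  modulo $k$. Let $u'=(u+v)\bmod k$ and $v'=0$.
\end{itemize}
In both cases $v'$ lies between $0$ and $v$, and $v'=v$ implies $u'=u$.

A state consists of a role ($L$ for leader, $F$ for follower), a value
in $V$, and an output bit. Input $\sigma$ gives the state
$(L,\alpha_\sigma,0)$. With $*$ standing for any entry, the rules are
\[
(L,u,*)\ (*,v,*)\ \to\ (L,u',\varphi(u'))\ (F,v',\varphi(u')).
\]
The values always sum to $T$ (modulo $k$ for a congruence).

Let $K$ be a final component. A quantity that no step within $K$
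increases is constant on $K$. We use this three times.

First, the number of leaders is positive, never increases, and drops
when two leaders meet. So it equals $1$ on $K$.

Second, no step within $K$ increases the sum of $|v|$ over the
followers. So whenever the leader initiates we have $v'=v$ and $u'=u$,
and the leader's value $u$ is constant on $K$. For a congruence, it
follows that all followers hold $0$, so $u\equiv T\pmod k$. For a
threshold, a follower with $v>0$ forces $u=M$, and one with $v<0$
forces $u=-M$. Hence $T=u$, or $T\ge u=M$, or $T\le u=-M$. In all cases
$\varphi(u)=\varphi(T)$.

Third, no step within $K$ increases the number of agents whose output
differs from $\varphi(u)$. If it were positive, a meeting of the leader
with a suitable follower would decrease it. So it is $0$, and the
protocol computes $\varphi(T)$ by Proposition~\ref{prop:final}.

\medskip
\noindent\textbf{Boolean combinations.}
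Run the above protocols on separate coordinates, and let each agent
output the required combination of its bits. Each step of this product
projects to a step of each factor. Each step of a factor lifts to a
step of the product, since every pair of states has a rule. So a final
component of the product projects onto a final component of each
factor, and Proposition~\ref{prop:final} shows that the product
computes the combination. \hfill$\Box$

\end{document}
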